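\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[a4paper]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{Efficient Simulation-Based Inference in Non-Regular Models\\ with Tame Simulation Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a parametric model that can only be simulated, we construct a substitute
likelihood that is asymptotically as good as the true one. The densities may
have jumps, poles and moving supports, in any dimension. We assume that the
simulation mechanism is definable in an o-minimal structure and that its laws
satisfy a weak non-concentration condition. Both assumptions hold for every
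real-analytic mechanism on a compact box whose laws have densities. With
$n^{1+\varepsilon}$ simulations, the substitute and the true law of $n$
observations merge in total variation, uniformly in the parameter. For methods
that see only the simulated output, no budget of order $n^{1+o(1)}$ suffices
for all mechanisms satisfying the two assumptions.
\end{abstract}

\section{Introduction}

Let $X_1,\ldots,X_n$ be drawn independently from a member of a parametric
family $\{P(\theta):\theta\in\Theta\}$ that is known only through a
\textit{simulation mechanism}. That is, $P(\theta)$ is the law of
$\rho(V,\theta)$, where $V$ is a vector of random numbers and $\rho$ is a
computer program. The basic question about such models is whether anything is
lost by not knowing the likelihood, and how many simulations it takes to make
up for the loss.

Nickl and P\"otscher (2010) answered this question for regular models on an
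interval. They fit splines to the data and to $k$ simulated observations, and
minimize a distance between the two fits. The resulting indirect inference
estimator attains the Cram\'er-Rao bound if $k/n^2\to\infty$ or, under stronger
conditions, if $k/n\to\infty$. Two difficulties remain.

The first is that the hypotheses concern the density of $P(\theta)$, which has
to be positive, smooth in the observation and differentiable in the parameter.
But one resorts to simulation precisely because this density is out of reach.
Nickl and P\"otscher mention the possibility of placing all conditions on
$\rho$, and set it aside because it does not appear to give transparent
assumptions.

The second is that such hypotheses fail for very simple mechanisms. For $V$
uniform on $(0,1)$, the density of $\theta V$ has a moving jump, and $\theta$
can be estimated with error of order $n^{-1}$. The density of $\theta+V^2$ has
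a moving pole, and the error is of order $n^{-2}$. Singularities of this kind
arise from extrema of $\rho(\cdot,\theta)$, and they are typical of structural
auction and search models (Hirano and Porter (2003), Chernozhukov and Hong
(2004)). The Cram\'er-Rao bound is then the wrong benchmark, and the classical
efficient procedures are Bayes procedures (Ibragimov and Has'minskii (1981)).
The user of a complicated program will usually not know which case applies.

\textit{This paper gives one method, using only the simulated output, that
recovers the likelihood well enough for all decision problems with bounded
loss, whether or not the model is regular. It applies whenever $\rho$ is
definable in an o-minimal structure and
$P(\theta)(E)\le A\,\mathrm{vol}(E)^a$ for some $A,a>0$, all $\theta$ and all
Borel sets $E$. A number $k(n)$ of simulations is sufficient for this class of
models if and only if}
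\[
\liminf_{n\to\infty}\frac{\log k(n)}{\log n}>1 .
\]
Definability can be read off the program. It holds for programs with a bounded
number of steps built from arithmetic, comparisons, exponentials, logarithms,
the normal quantile function, and analytic functions on compact boxes. The
second condition is automatic for analytic mechanisms on compact boxes whose
laws have densities. It can be dropped if the data carry a uniform measurement
error of size $n^{-c}$, however large $c$ is, but in general not for exact
data.

The proof has three steps.

\begin{enumerate}
\item The density of $P(\theta)$ may be very rough, but its \textit{graph} is a
smooth object. For every $s$, the sample space can be tiled by a bounded number
of curved cubes such that, in the coordinates of each cube, $P(\theta)$ has a
density with $s$ bounded derivatives. We deduce this from the parametrization
theorem of Yomdin (1987) and Gromov (1987), in the versions of Pila and Wilkie
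(2006) and Binyamini and Novikov (2021). It follows that the graph of the
density is approximated to high accuracy by $k^{\varepsilon}$ rational surface
patches.

\item The tiling is unknown, and a search through all arrangements of
$k^{\varepsilon}$ patches is too expensive. Because the tiles are disjoint,
however, a greedy rule that overwrites the current estimate with one patch at a
time converges geometrically. Its squared Hellinger error is at most
$k^{-1+\varepsilon}$, uniformly in $\theta$ and in every dimension. This is far
below the level $1/n$ that $n$ observations can detect.

\item For the converse we show that $n^{1+o(1)}$ simulations do not locate a
generic smooth jump curve accurately enough. By a theorem of Le Gal (2010), a
generic smooth curve is definable in some o-minimal structure.
\end{enumerate}

We turn to earlier work. Replacing the likelihood by a density estimate computed
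from simulations goes back to Diggle and Gratton (1984). Efficiency results for
this and related methods are due to Fermanian and Salani\'e (2004), Nickl and
P\"otscher (2010), Gach and P\"otscher (2011), Kristensen and Shin (2012), and
Kaji, Manresa and Pouliot (2023). Jiang, Wang and Yang (2026) and Li and Tang
(2026) study learned scores and learned summary statistics. All these results
concern regular models and place conditions on the unknown likelihood. Frazier,
Kelly, Drovandi and Warne (2024) analyze neural approximations to the posterior
given an asymptotically normal summary statistic. Laws generated by smooth maps
have been estimated in weak metrics, e.g., by Schreuder, Brunel and Dalalyan
(2021), but such metrics do not control likelihoods. Estimation in the presence
of smooth edges is a classical subject (Korostelev and Tsybakov (1993)); there
the form of the singularities is assumed, whereas here it is derived from the
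mechanism. We know of no earlier efficiency theorem that covers non-regular
models of unspecified type. Our results do not contain that of Nickl and
P\"otscher, who do not need definability and who, in sufficiently smooth regular
models, need fewer simulations.

Section 2 fixes notation and recalls o-minimal structures. Section 3 defines the
estimator and states the results. Section 4 describes the structure of simulated
densities. Section 5 derives the efficiency results from a rate of convergence,
which is proved in Section 6. Section 7 contains the lower bounds. Two
appendices supply a parametrization lemma and a deviation inequality.

\section{Preliminaries and Notation}

We write $I=(0,1)$, $\lambda$ for Lebesgue measure in any dimension, $|x|$ for
the maximum norm of a vector, and $Pf=\int f\,dP$. The norm $\|f\|_{C^s}$ is the
largest supremum norm of a partial derivative of $f$ of order at most $s$. For
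probability measures with densities $p$ and $q$ put $\|P-Q\|=\int|p-q|$ and
$h^2(P,Q)=\int(\sqrt p-\sqrt q)^2$. Then
\begin{equation}\label{product}
\|P^n-Q^n\|\le 2\sqrt n\,h(P,Q).
\end{equation}
If $e$ is a unit vector in a normed space and $f\ne0$, the triangle inequality
gives
\begin{equation}\label{normalize}
\bigl\|\,f/\|f\|-e\,\bigr\|\le2\|f-e\|.
\end{equation}
The letter $C$ denotes constants that may depend on the mechanism and on fixed
quantities such as $a$, $\varepsilon$ and $s$, but not on $n$, $k$ or $\theta$.
The phrase `for large $k$' is understood with the same uniformity.

An \textit{o-minimal structure} is a collection of subsets of the spaces
$\mathbb R^\ell$, called \textit{definable}, with the following properties. It
contains the semialgebraic sets. It is closed under finite unions, complements,
products and coordinate projections. Every definable subset of $\mathbb R$ is a
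finite union of points and intervals. A map is definable if its graph is, and a
family of sets or maps is definable if it is so jointly with its index. Anything
described by a first-order formula in definable objects is definable; examples
are compositions, inverses, derivatives and unique minimizers.

The analytic functions restricted to compact boxes generate an o-minimal
structure $\mathbb R_{\rm an}$. In it, every positive definable function on $I$
is bounded below near $0$ by a power of its argument (van den Dries and Miller
(1996)). Every o-minimal structure can be enlarged to one that contains $\exp$
and the normal distribution function (Speissegger (1999)). We use three standard
facts, for which see van den Dries (1998, Chapters 3--5 and 7).

\begin{description}
\item[(O1)] For each $s$, a definable set is a finite disjoint union of $C^s$
cells, and the cells can be chosen so that a given definable map is $C^s$ on
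each. A cell in $\mathbb R^\ell$ has a type $(i_1,\ldots,i_\ell)\in\{0,1\}^\ell$
and dimension $\sum i_j$. Deleting the coordinates with $i_j=0$ maps it
diffeomorphically onto an open cell. Its projections onto initial coordinates,
and the fibers of these projections, are cells of the corresponding types.
Definable injections preserve dimension, and a definable subset of
$\mathbb R^\ell$ is a null set if and only if its dimension is less than $\ell$.

\item[(O2)] The members of a definable family of sets have a bounded number of
connected components.

\item[(O3)] Given a definable family of subsets of $\Theta$, any $l\ge2$ of its
members generate a partition of $\Theta$ into at most $l^C$ sets.
\end{description}

\section{Main Results}

Let $\Theta\subseteq\mathbb R^b$ and $\rho:I^m\times\Theta\to I^d$. [Unbounded
observations are first mapped into $I^d$ by a fixed semialgebraic bijection.]
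The variables $V_1,V_2,\ldots$ are independent, uniform on $I^m$, and
independent of the data. We write $P(\theta)$ for the law of $\rho(V_1,\theta)$
and, where it exists, $p(\theta)=p(\theta,\cdot)$ for a jointly measurable
version of its density. The empirical measure of
$\rho(V_1,\theta),\ldots,\rho(V_k,\theta)$ is $P_k(\theta)$. As in Nickl and
P\"otscher (2010), the same $k$ random vectors serve for all $\theta$. Theorem
\ref{total} below counts every evaluation of $\rho$ separately.

\bigskip
\textbf{Assumption T:} The map $\rho$ is definable in some o-minimal structure.

\medskip
\textbf{Assumption N:} There are $0<a\le1$ and $A<\infty$ such that
$P(\theta)(E)\le A\lambda(E)^a$ for all $\theta\in\Theta$ and all Borel sets
$E$.

\medskip
\textbf{Assumption N$'$:} $\Theta=I^b$, and for $\vartheta$ uniform on $\Theta$
and independent of $V_1$, the law of $(\vartheta,\rho(V_1,\vartheta))$ satisfies
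an inequality of the form in Assumption N.
\bigskip

The o-minimal structure need not be known. Assumption N holds if the densities
are bounded in $\mathcal L^q$ for some $q>1$. When $\Theta=I^b$, it implies
N$'$ by Jensen's inequality. Both can be verified from the mechanism. Let
$\mathcal J(v,\theta)$ be the Euclidean norm of the vector of $d\times d$ minors
of $D_v\rho(v,\theta)$; under Assumption T it is defined for almost every $v$.

\begin{proposition}\label{verify}
a. Under Assumption T, Assumption N holds if
$\sup_\theta\int\mathcal J(v,\theta)^{-\alpha}dv<\infty$ for some $\alpha>0$.

b. Assumptions T and N hold if $\Theta$ is a compact box, $\rho$ is
real-analytic on a neighborhood of $[0,1]^m\times\Theta$, and every $P(\theta)$
has a density.

c. Assumptions T and N$'$ hold if $\Theta=I^b$, $\rho$ is definable in
$\mathbb R_{\rm an}$ (e.g., semialgebraic), and almost every $P(\theta)$ has a
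density.
\end{proposition}

We now construct the estimator. For $k\ge3$ and an integer $r\ge1$, called the
\textit{level}, put
\begin{equation}\label{tuning}
K=k^r,\qquad\delta=K^{-10},\qquad s=10r^2 .
\end{equation}
Divide $[0,1)^d$ into half-open cubes of side $\delta$, called \textit{pixels},
and let $\mathcal U$ be the set of their centers. A \textit{patch} is a triple
$\omega=(\Phi,G,H)$ of polynomial maps $\Phi:\mathbb R^d\to\mathbb R^d$ and
$G,H:\mathbb R^d\to\mathbb R$ of degree at most $s$, with coefficients in
$\delta^2\mathbb Z\cap[-k,k]$. It represents the piece of surface
$u\mapsto(\Phi(u),G(u)/H(u))$, as follows. Its domain $A_\omega$ is the union of
the pixels that contain $\Phi(u)$ for some $u\in\mathcal U$. On such a pixel,
take the lexicographically first such $u$, and let $f_\omega$ be the point of
$[1/K,K]$ nearest to $G(u)/H(u)$. [If $H(u)=0$, let $f_\omega=1$.] For a function
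$q$, let $q\triangleleft\omega$ equal $f_\omega$ on $A_\omega$ and $q$
elsewhere. Define the contrast
\[
\gamma(q)=\int q\,d\lambda-\int\log q\,dP_k(\theta).
\]
Given a maximal level $R=R_k$, proceed in three steps, breaking ties by a fixed
order.

\begin{enumerate}
\item For each $r\le R$ start from $q_{r,0}=1$. Let $q_{r,t+1}$ minimize
$\gamma$ among $q_{r,t}$ and the functions $q_{r,t}\triangleleft\omega$ with
$\omega$ of level $r$.
\item Let $(\hat r,\hat t)$ minimize $\gamma(q_{r,t})+t(\log k)^5/k$ over
$r\le R$ and $1\le t\le k$. Put $\hat q=q_{\hat r,\hat t}$.
\item Let $\hat P_k(\theta)$ be the law with density
$\hat p_k(\theta)=\hat q/\int\hat q\,d\lambda$.
\end{enumerate}

We call $\hat p_k(\theta)$ the \textit{patch estimator}. It is a positive
histogram computed from the simulated observations alone. Unless stated
otherwise we take $R_k=\max(1,\lfloor\log\log k\rfloor)$, so that nothing in the
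construction depends on the model.

The first theorem allows the constant in Assumption N to grow with $k$. Put
\[
\Theta_k(a)=\{\theta\in\Theta:P(\theta)(E)\le k^{1/a}\lambda(E)^a
\text{ for all Borel sets }E\}.
\]
Under Assumption N we have $\Theta_k(a)=\Theta$ for large $k$.

\begin{theorem}\label{rate}
Suppose Assumption T holds, and let $0<a\le1$ and $0<\varepsilon<1$. For large
$k$, on an event of probability at least $1-k^{-2}$,
\[
\sup_{\theta\in\Theta_k(a)}h^2\bigl(\hat P_k(\theta),P(\theta)\bigr)
\le k^{-1+\varepsilon}.
\]
The same is true for the constant choice
$R_k=r_0:=\lceil\max(4/a^2,3d/\varepsilon)\rceil$.
\end{theorem}

For inference we link $k$ to the sample size.

\bigskip
\textbf{Assumption S:} $k=k(n)$ is a power of two, and
$\liminf_n\log k(n)/\log n>1$.
\bigskip

Any budget can be rounded down to a power of two. For a prior probability
measure $\Pi$ on $\Theta$, let $\Pi_n$ be the posterior given $X_1,\ldots,X_n$.
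Define the simulated posterior by
\[
d\hat\Pi_n(\theta)\propto\prod_{i=1}^n\hat p_k(\theta,X_i)\,d\Pi(\theta).
\]
The next theorem is the main result.

\begin{theorem}\label{main}
Suppose Assumptions T, N and S hold. For almost every realization of
$V_1,V_2,\ldots$ the following statements are true as $n\to\infty$.

a. $\sup_{\theta\in\Theta}\|\hat P_k(\theta)^n-P(\theta)^n\|\to0$.

b. For every prior $\Pi$ and $\Pi$-almost every $\theta_0$, we have
$\|\hat\Pi_n-\Pi_n\|\to0$ almost surely when the data are drawn from
$P(\theta_0)$.

c. For every prior $\Pi$, the convergence in Part b holds in probability at
every $\theta_0$ for which the limit
\begin{equation}\label{dimension}
\kappa=\lim_{t\to0}
\frac{\log\Pi\{\theta:h(P(\theta),P(\theta_0))\le t\}}{\log t}
\end{equation}
exists and is finite.
\end{theorem}

\begin{remark}
(i) By Part a, the risk function of any decision rule is the same in the
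simulated and in the true model up to $o(1)$. This holds uniformly in $\theta$,
in the rule, and in all losses with values in $[0,1]$. Hence a rule that is Bayes
or minimax in the simulated model is so in the true model up to $o(1)$, and
confidence sets keep their coverage up to $o(1)$. Losses and priors may depend
on $n$, so localized risks at any rate of convergence are included.

(ii) Let $\theta_0$ be an interior point near which $\Pi$ has a continuous
positive density. Suppose that $h(P(\theta),P(\theta_0))$ is bounded away from
zero outside each neighborhood of $\theta_0$, and equals
$|\theta-\theta_0|^{\alpha+o(1)}$ as $\theta\to\theta_0$, where $\alpha>0$. Then
(\ref{dimension}) holds with $\kappa=b/\alpha$. The two examples in the
introduction have $\alpha=1/2$ and $\alpha=1/4$.

(iii) If in (ii) the model is differentiable in quadratic mean at $\theta_0$ with
nonsingular information, then $\alpha=1$. The Bernstein-von Mises theorem (van
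der Vaart (1998), Theorem 10.1) applies to $\Pi_n$, with the tests constructed in
Section \ref{proofmain}. By Part c it also holds for $\hat\Pi_n$. The
coordinatewise median of $\hat\Pi_n$ is therefore asymptotically normal and
attains the Cram\'er-Rao bound.
\end{remark}

Part b does not require simulating $k$ observations at every parameter value. For
$\Theta=I^b$, draw $\vartheta_1,\ldots,\vartheta_k$ independently and uniformly
from $\Theta$. Apply the patch estimator in dimension $b+d$ to the points
$(\vartheta_i,\rho(V_i,\vartheta_i))$, and let $\check P_k(\theta)$ be the
resulting conditional law of the observation given $\theta$. This uses $k$
evaluations of $\rho$ in total.

\begin{theorem}\label{total}
Suppose Assumptions T and N$'$ hold, and let $0<\varepsilon<1$. For large $k$,
with probability at least $1-k^{-2}$,
\[
\int_\Theta h^2\bigl(\check P_k(\theta),P(\theta)\bigr)d\theta
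\le4k^{-1+\varepsilon}.
\]
Under Assumption S, Part b of Theorem \ref{main} holds with $\check P_k$ in
place of $\hat P_k$ for every prior with a bounded density.
\end{theorem}

Since Theorem \ref{rate} is uniform over an arbitrary definable parameter set,
it also covers noisy observations of singular laws, as well as dynamic models.

\begin{corollary}\label{extensions}
Suppose Assumptions T and S hold.

a. Let $c>0$, and replace $\rho(V,\theta)$ by $(\rho(V,\theta)+\sigma U)/2$ in
both data and simulations, where $U$ is an independent uniform vector on $I^d$.
Then Part a of Theorem \ref{main} holds without Assumption N, uniformly in
$n^{-c}\le\sigma\le1$.

b. Suppose the parameter is a pair $(y,\theta)$, with $y$ ranging over $I^d$,
and that Assumption N holds. Consider the two Markov chains on $I^d$ with
transition kernels $y\mapsto P(y,\theta)$ and $y\mapsto\hat P_k(y,\theta)$ and a
common initial law. Almost surely, the total variation distance between the laws
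of their first $n$ steps tends to zero, uniformly in $\theta$ and in the initial
law. The same is therefore true when the chains are only partially observed.
\end{corollary}

We finally show that Assumptions S and N cannot be removed. A \textit{black-box
estimator} with budget $k$ is a measurable, possibly randomized, function of the
data and of the $k$ maps $\theta\mapsto\rho(V_i,\theta)$. It does not see the
$V_i$ or the formula for $\rho$. This includes the estimator of Nickl and
P\"otscher, the procedures above, and all procedures that make $k$ adaptively
chosen calls with fresh random numbers.

Let $\Xi$ be the set of $\xi\in C^\infty(\mathbb R)$ with $0<\xi<1$ on $[0,1]$.
For $\Theta=[0,1]$, $\xi\in\Xi$ and a positive function $w$ consider
\[
\rho_\xi(v,\theta)=\bigl(v_1,\ \exp(-\theta-\xi(v_1)-w(v_2))\bigr).
\]
Write $X_i=(U_i,e^{-Z_i})$. If the likelihood is known, one can use
$\tilde\theta_n=\min_i(Z_i-\xi(U_i))$. Its error is the minimum of $n$
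independent copies of $w(V)$, with $V$ uniform on $I$. For an estimator $T_n$ put
\[
\mathcal R_n(\xi,t)=\int_0^1{\Pr}_{\xi,\theta}(|T_n-\theta|\ge t)\,d\theta .
\]

\begin{theorem}\label{lower}
Let $T_n$ be black-box estimators with budgets $k(n)$.

a. Let $w(v)=-\log v$, so that Assumption N holds and $n(\tilde\theta_n-\theta)$
is standard exponential. If $\liminf_n\log k(n)/\log n\le1$, there is a
$\xi\in\Xi$ such that $\rho_\xi$ satisfies Assumption T and
\[
\limsup_n\mathcal R_n(\xi,M/n)\ge1/4\qquad\text{for every }M>0.
\]

b. Let $w(v)=e^{-1/v}$, so that every $P(\theta)$ has a density and
$|\tilde\theta_n-\theta|\le\exp(-n^{3/4})$ with probability tending to one. If
$k(n)$ is bounded by a polynomial in $n$, there is a $\xi\in\Xi$ such that
$\rho_\xi$ satisfies Assumption T and
$\limsup_n\mathcal R_n(\xi,e^{-\sqrt n})\ge1/4$.
\end{theorem}

In Part a, the posterior for the uniform prior has density proportional to
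$e^{n\theta}$ on $[0,\min(1,\tilde\theta_n)]$. Suppose a black-box method
satisfied Part a or Part b of Theorem \ref{main} for every mechanism obeying T
and N. A draw from its posterior would then have
$\limsup_n\mathcal R_n(\xi,M/n)\le2e^{-M}$ whenever $\rho_\xi$ obeys T. By
Theorem \ref{lower}, this forces $\liminf_n\log k(n)/\log n>1$. Together with
Theorem \ref{main}, this is the equivalence stated in the introduction.

\begin{remark}
(Computational issues) Computing $\hat p_k(\theta)$ takes $k^{O(R^{2d+1})}$
arithmetic operations, comparisons and logarithms. For $R=r_0$ this is polynomial
in $k$, with an exponent that depends only on $d$, $a$ and $\varepsilon$. The
exponent is large, and the value of $k$ from which Theorem \ref{rate} applies
depends on $\rho$ in a way we do not quantify. The theorems determine how many
simulations are needed; they do not provide a practical algorithm.
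\end{remark}

\section{Smooth Charts for Simulated Densities}

A \textit{chart} is a definable $C^1$ map $\phi:I^\ell\to I^\ell$ whose $i$-th
component depends only on $u_1,\ldots,u_i$ and is strictly increasing in $u_i$.
It is a homeomorphism onto an open set, and $\det D\phi\ge0$. A \textit{tiling}
of $I^\ell$ is a finite set of charts whose images are disjoint and cover
$I^\ell$ up to a null set. For $\ell>1$ we also require that the distinct maps
formed by their first $\ell-1$ components are a tiling of $I^{\ell-1}$. The
following lemma is derived in Appendix A from the theorem of Binyamini and
Novikov (2021).

\begin{lemma}\label{tiling}
Let $F_\theta:I^\ell\to\mathbb R^{\ell'}$ be a uniformly bounded definable family
of maps, and let $s\ge1$. For every $\theta$ there is a tiling of $I^\ell$ by at
most $C$ charts $\phi$, each satisfying
$\|\phi\|_{C^s}+\|F_\theta\circ\phi\|_{C^s}\le C$.
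\end{lemma}

We cannot apply the lemma to $p(\theta)$ itself. The density may be unbounded,
and it is an integral of definable functions, which need not be definable in the
given structure. Instead we parametrize first and integrate afterwards.

\begin{proposition}\label{structure}
Suppose Assumption T holds, and let $s\ge1$. For every $\theta$ such that
$P(\theta)$ has a density, there are a tiling of $I^d$ by at most $C$ charts
$\phi_j$ and functions $g_j$ on $I^d$ such that
\[
\|\phi_j\|_{C^{s+2}}+\|g_j\|_{C^{s+1}}\le C
\]
and
\begin{equation}\label{ratio}
p(\theta,\phi_j(u))\det D\phi_j(u)=g_j(u)\qquad\text{for almost every }u\in I^d.
\end{equation}
\end{proposition}

\begin{proof}
Decompose the set $\{(\theta,\rho(v,\theta),v):\theta\in\Theta,v\in I^m\}$ into
$C^1$ cells, with the coordinates in this order. For each $\theta$ this
decomposes $\{(\rho(v,\theta),v):v\in I^m\}$ into a bounded number of cells,
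which depend definably on $\theta$. Their projections to the $v$-coordinates
partition $I^m$, and those of dimension less than $m$ project to null sets.

A cell of dimension $m$ projects to a subset of $I^m$ of positive measure. Its
projection to the first $d$ coordinates therefore has positive
$P(\theta)$-measure, and hence positive Lebesgue measure. So its type begins with
$d$ ones. By (O1), the cell is parametrized by an open set
$W\subseteq I^d\times I^{m-d}$. More precisely, there is a definable $C^1$
injection $\sigma_W:W\to I^m$ with
\[
\rho(\sigma_W(x,z),\theta)=x .
\]
We index $W$ by the cell it comes from. The sets $\sigma_W(W)$ are disjoint and
cover $I^m$ up to a null set.

Apply Lemma \ref{tiling}, with order $s+2$, to the map on $I^m$ that lists
\[
1_W,\qquad\sigma_W1_W,\qquad\mathrm{sign}(\det D\sigma_W)1_W
\]
for all these cells. Let $\Psi$ be a chart of the resulting tiling. The first and
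third functions are integer-valued and become continuous when composed with
$\Psi$, so they become constant. Thus the image of $\Psi$ is either contained in
$W$ or disjoint from it. In the first case $\sigma_W\circ\Psi$ is injective and
bounded in $C^{s+2}$, and its Jacobian determinant does not change sign. Hence
$|\det D(\sigma_W\circ\Psi)|$ is bounded in $C^{s+1}$.

The first $d$ components of the charts $\Psi$ form a tiling $\{\phi_j\}$ of
$I^d$. Let $\mathcal A_j$ be the set of pairs $(W,\Psi)$ such that $\Psi$ begins
with $\phi_j$ and has its image in $W$. For a Borel set $E\subseteq I^d$, the set
$\{v:\rho(v,\theta)\in\phi_j(E)\}$ is, up to a null set, the disjoint union of
the sets $\sigma_W(\Psi(E\times I^{m-d}))$ over $\mathcal A_j$. A change of
variables gives $P(\theta)(\phi_j(E))=\int_Eg_j\,d\lambda$, where
\[
g_j(u)=\sum_{(W,\Psi)\in\mathcal A_j}\int_{I^{m-d}}
|\det D(\sigma_W\circ\Psi)(u,z)|\,dz .
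\]
This implies (\ref{ratio}). Differentiating under the integral sign bounds
$\|g_j\|_{C^{s+1}}$.
\end{proof}

\section{Proofs}

In this section we take Theorem \ref{rate} for granted. It is proved in Section
\ref{rates}.

\subsection{Proof of Proposition \protect\ref{verify}}

a. Choose $d$ of the coordinates of $v$, and hold the others and $\theta$ fixed.
The solutions of $\rho(v,\theta)=x$ near which $\rho(\cdot,\theta)$ is $C^1$ and
at which the corresponding minor is nonzero are isolated. By (O2) their number is
bounded. Apply the area formula to each minor and integrate over the remaining
coordinates. This gives
$\int1_E(\rho(v,\theta))\mathcal J(v,\theta)dv\le C\lambda(E)$. Hence, for all
$t>0$,
\[
P(\theta)(E)\le\lambda\{v:\mathcal J(v,\theta)<t\}+C\lambda(E)/t
\le Ct^\alpha+C\lambda(E)/t .
\]
Optimizing in $t$ gives Assumption N with $a=\alpha/(1+\alpha)$. Note that we
used only the bound $\lambda\{\mathcal J<t\}\le Ct^\alpha$.

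b. The map $\rho$ is definable in $\mathbb R_{\rm an}$, and $\mathcal J^2$ is
analytic. By Sard's theorem there is no $\theta$ for which
$\mathcal J^2(\cdot,\theta)$ vanishes identically. Fix a point of
$[0,1]^m\times\Theta$. By the Weierstrass preparation theorem, after a linear
change of the variable $v$, the function $\mathcal J^2$ is near that point a
non-vanishing function times a monic polynomial in $v_1$. A monic polynomial of
degree $l\ge1$ has modulus less than $t$ on a set of length at most $2lt^{1/l}$.
Fubini's theorem and compactness now give
$\lambda\{v:\mathcal J(v,\theta)<t\}\le Ct^\alpha$ for some $\alpha>0$, uniformly
in $\theta$.

c. Let $\mathcal J$ now refer to the parameter-free mechanism
$(\theta,v)\mapsto(\theta,\rho(v,\theta))$. Its law has a density, so
$\mathcal J>0$ almost everywhere by (O1) and Sard's theorem. Thus $\mathcal J$ is
continuous and positive off a closed definable set $Y\subseteq[0,1]^{b+m}$ of
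lower dimension that contains the boundary of the cube. For small $t$, the
minimum of $\mathcal J$ over the points at distance at least $t$ from $Y$ is a
positive definable function of $t$. It is therefore at least $t^C$. The set $Y$
is a finite union of Lipschitz images of lower-dimensional cubes (Pila and Wilkie
(2006), Theorem 2.3), so its $t$-neighborhood has measure at most $Ct$. Hence
$\lambda\{\mathcal J<t\}\le Ct^\alpha$ for some $\alpha>0$, and the argument of
Part a applies.

\subsection{Proof of Theorem \protect\ref{main}\label{proofmain}}

By Assumption S there is an $\varepsilon\in(0,1/3)$ such that
$n\le n_k:=\lfloor k^{1-3\varepsilon}\rfloor$ for $k=k(n)$ and large $n$. Use
Theorem \ref{rate}, the Borel-Cantelli lemma and (\ref{product}). Almost surely,
for all sufficiently large $k$,
\begin{equation}\label{close}
\sup_\theta h^2(\hat P_k(\theta),P(\theta))\le k^{-1+\varepsilon},\qquad
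\sup_\theta\|\hat P_k(\theta)^{n_k}-P(\theta)^{n_k}\|\le2k^{-\varepsilon}.
\end{equation}
This proves Part a. From now on we fix such a realization of the $V_i$. Put
\[
m_n=\int\prod_{i\le n}p(\theta,x_i)\,d\Pi(\theta),\qquad
e_{n,k}=\int\Bigl|\prod_{i\le n}\hat p_k(\theta,x_i)
-\prod_{i\le n}p(\theta,x_i)\Bigr|\,d\Pi(\theta).
\]
By (\ref{normalize}), applied in $\mathcal L^1(\Pi)$, we have
\begin{equation}\label{posterior}
\|\hat\Pi_n-\Pi_n\|\le2e_{n,k}/m_n\qquad\text{whenever }m_n>0.
\end{equation}

\textit{Part b.} Let $\mathbb M=\int P(\theta)^\infty d\Pi(\theta)$. Under
$\mathbb M$ the first $n$ observations have density $m_n$. Fix $k$, and let
$F_n\subseteq I^{dn}$ be the set on which $n$ is the first index with
$e_{n,k}>k^{-\varepsilon/2}m_n$. For $n\le n_k$, the integral of $e_{n_k,k}$ over
the last $n_k-n$ observations is at least $e_{n,k}$. The sets
$F_n\times I^{d(n_k-n)}$ are disjoint. Therefore
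\[
\sum_{n\le n_k}\int_{F_n}m_n\,d\lambda
\le k^{\varepsilon/2}\sum_{n\le n_k}\int_{F_n}e_{n,k}\,d\lambda
\le k^{\varepsilon/2}\int\|\hat P_k(\theta)^{n_k}-P(\theta)^{n_k}\|\,d\Pi(\theta)
\le2k^{-\varepsilon/2}.
\]
This is summable over powers of two. Hence, $\mathbb M$-almost surely, for all
sufficiently large such $k$ we have $e_{n,k}\le k^{-\varepsilon/2}m_n$ for every
$n\le n_k$. Part b follows from (\ref{posterior}) and the definition of
$\mathbb M$.

\textit{Part c.} We first construct tests. The estimator depends on $\theta$ only
through the pixels of level $R$ that contain the points $\rho(V_i,\theta)$. By
(\ref{patterns}) below, it takes at most $k^{CR}$ values as $\theta$ varies.
Apply this and Theorem \ref{rate} with $n^2$ simulations, $\varepsilon=1/2$ and
$R=r_0$. It follows that $\{P(\theta):\theta\in\Theta\}$ is covered by $n^C$
Hellinger balls of radius $n^{-1/2}$.

Write $P_0=P(\theta_0)$, and $p_0^n$ for the density of $P_0^n$. By a theorem of
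Le Cam and Birg\'e (see Ghosal and van der Vaart (2017), Appendix D), for each $Q$
there is a test of $P_0^n$ against all ${Q'}^n$ with $h(Q',Q)<h(P_0,Q)/2$ whose
error probabilities are at most $\exp(-nh^2(P_0,Q)/8)$. Define
\[
B^\pm=\{\theta:h(P(\theta),P_0)\le n^{-1/2}(\log n)^{\pm1}\}.
\]
If $\theta\notin B^+$, then by (\ref{close}) both $P(\theta)$ and
$\hat P_k(\theta)$ are within $2n^{-1/2}$ of a center $Q$ with
$h(P_0,Q)\ge n^{-1/2}(\log n-1)$. Let $\varphi_n$ be the maximum of the tests for
all such centers. Then $P_0^n\varphi_n\to0$. For large $n$ and
$\theta\notin B^+$, the mean of $1-\varphi_n$ is at most $\exp(-(\log n)^2/9)$
under both $P(\theta)^n$ and $\hat P_k(\theta)^n$.

By (\ref{dimension}), $\Pi(B^\pm)=n^{-\kappa/2+o(1)}$. Since $k\ge n$ for large
$n$,
\[
\int(1-\varphi_n)e_{n,k}\,d\lambda
\le2k^{-\varepsilon}\Pi(B^+)+2e^{-(\log n)^2/9}=o(\Pi(B^-)).
\]
Markov's inequality gives $e_{n,k}/p_0^n=o_p(\Pi(B^-))$ under $P_0^n$. Next,
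$m_n\ge\Pi(B^-)\bar p_n$, where $\bar p_n$ is the $\Pi$-average over $B^-$ of the
densities of $P(\theta)^n$. By (\ref{product}),
$\int|\bar p_n-p_0^n|\,d\lambda\le2/\log n$, so $\bar p_n/p_0^n\to1$ in
probability. Thus $e_{n,k}/m_n\to0$ in probability, and (\ref{posterior})
completes the proof.

\subsection{Proof of Theorem \protect\ref{total} and Corollary \protect\ref{extensions}}

Apply Theorem \ref{rate} to the parameter-free mechanism
$(\theta,v)\mapsto(\theta,\rho(v,\theta))$, whose law has density $p(\theta,x)$.
Call the estimate $q(\theta,x)$. By (\ref{normalize}), for almost every $\theta$,
\[
h^2(\check P_k(\theta),P(\theta))
\le4\int\bigl(\sqrt{q(\theta,x)}-\sqrt{p(\theta,x)}\bigr)^2dx .
\]
Integrating over $\theta$ gives the first claim of Theorem \ref{total}. For a
prior with bounded density, (\ref{product}) then yields
$\int\|\check P_k(\theta)^{n_k}-P(\theta)^{n_k}\|d\Pi(\theta)=O(k^{-\varepsilon})$
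almost surely. This is all that the proof of Part b of Theorem \ref{main} used.

For Part a of the corollary, treat $\sigma\in(0,1]$ as a further parameter. The
new mechanism is definable, and its density is at most $(2/\sigma)^d$. For large
$k$, all pairs $(\theta,\sigma)$ with $\sigma\ge k^{-c}$ therefore belong to the
set $\Theta_k(a)$ of the new mechanism, with $a=1/(cd+1)$. Now argue as for
(\ref{close}). In Part b, the Hellinger affinity of the two kernels is at least
$1-k^{-1+\varepsilon}/2$ at every $(y,\theta)$. Integrating out one step at a
time shows that the affinity of the path laws is at least
$(1-k^{-1+\varepsilon}/2)^n$, which tends to one.

\section{Rates of Convergence for the Patch Estimator\label{rates}}

Throughout this section Assumption T holds. For a list of patches
$\omega_1,\ldots,\omega_N$, its \textit{defect set} is the set of points that do
not lie in exactly one of $A_{\omega_1},\ldots,A_{\omega_N}$. We first turn
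Proposition \ref{structure} into an approximation by patches with a small defect
set.

\begin{lemma}\label{approx}
Let $0<a\le1$ and fix $r\ge4/a^2$, with $K$, $\delta$, $s$ as in (\ref{tuning}).
For large $k$ and every $\theta\in\Theta_k(a)$ there is a list of
$N\le Ck^{d/r}$ patches of level $r$ with the following properties. Its defect
set $Z$ and the function
$q^*=1\triangleleft\omega_1\triangleleft\cdots\triangleleft\omega_N$ satisfy
\[
\lambda(Z)\le K^{-2},\qquad P(\theta)(Z)\le k^{-3},\qquad
\int|q^*-p(\theta)|\,d\lambda\le Ck^{-3}.
\]
\end{lemma}

\begin{proof}
Write $P=P(\theta)$ and $p=p(\theta)$. Since $ra\ge3+1/a$, we have
\begin{equation}\label{small}
\lambda(E)\le1/K\quad\Longrightarrow\quad P(E)\le k^{1/a}K^{-a}\le k^{-3}.
\end{equation}
Take $\phi_j$ and $g_j$ from Proposition \ref{structure}, and put
$\Delta_j=\det D\phi_j$. Let $L=\lceil k^{1/r}\rceil$, so that $L^{-s}\le\delta$.
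Divide $I^d$, up to a null set, into $L^d$ open cubes $S$ of side $1/L$. Let
$\iota_S:I^d\to S$ be the map that shrinks by $1/L$ and translates.

For each pair $(j,S)$ take the Taylor polynomials of degree $s$, at the center of
$I^d$, of
\[
\phi_j\circ\iota_S,\qquad g_j\circ\iota_S,\qquad\Delta_j\circ\iota_S ,
\]
and round their coefficients to multiples of $\delta^2$. The coefficients are
bounded by $C$. For large $k$ we therefore obtain a patch
$\omega_{j,S}=(\Phi_{j,S},G_{j,S},H_{j,S})$. Its three parts differ from the
three maps above by at most $C(L^{-s-1}+\delta^2)\le\delta/4$ on $I^d$. These
patches, in any order, form our list.

Put $\eta=K^{-3}$ and
\[
T_{j,S}=\{u\in S:\mathrm{dist}(u,\partial S)\ge\eta,\ \Delta_j(u)\ge\eta\}.
\]
Call a pixel \textit{good} if it meets some $\phi_j(T_{j,S})$, and let $Z'$ be
the union of the other pixels. Since the $\phi_j$ form a tiling,
\[
\lambda(Z')\le\sum_{j,S}\int_{S\setminus T_{j,S}}\Delta_j\,d\lambda
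\le CL\eta\le K^{-2}.
\]

Let $B$ be a good pixel, containing $x_0=\phi_j(u_0)$ with $u_0\in T_{j,S}$. By
Cramer's rule, $D\phi_j(u_0)^{-1}$ has norm at most $C/\eta$. The second
derivatives of $\phi_j$ are bounded. The inverse function theorem therefore
provides an inverse of $\phi_j$, with values in $S$ and Lipschitz constant
$C/\eta$, on the ball of radius $\eta^2/C$ about $x_0$. As $\delta/\eta^2\to0$,
for large $k$ we obtain
\begin{equation}\label{inverse}
|x-x_0|\le2\delta\quad\Longrightarrow\quad
x=\phi_j(u)\text{ for some }u\in S\text{ with }|u-u_0|\le C\delta/\eta .
\end{equation}

In particular the center of $B$ equals $\phi_j(\iota_S(u'))$ for some
$u'\in I^d$. Let $u\in\mathcal U$ be nearest to $u'$. Then $\Phi_{j,S}(u)$ is
within $C\delta/L+\delta/4<\delta/2$ of that center. So $B$ lies in the domain of
$\omega_{j,S}$.

Conversely, suppose that $\Phi_{j',S'}(u)\in B$ for some $(j',S')$ and
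$u\in\mathcal U$. Then $\phi_{j'}(\iota_{S'}(u))$ is within $2\delta$ of $x_0$.
The charts are injective and have disjoint images, so (\ref{inverse}) forces
$(j',S')=(j,S)$ and $|\iota_S(u)-u_0|\le C\delta/\eta$. Thus $B$ lies in exactly
one domain. This shows that $Z\subseteq Z'$, which together with (\ref{small})
gives the first two claims.

For every $u$ as in the last paragraph, $G_{j,S}(u)$ and $H_{j,S}(u)$ differ from
$g_j(u_0)$ and $\Delta_j(u_0)$ by at most $C\delta/\eta$. Since
$\Delta_j(u_0)\ge\eta$,
\[
\left|\frac{G_{j,S}(u)}{H_{j,S}(u)}-\frac{g_j(u_0)}{\Delta_j(u_0)}\right|
\le\frac{C\delta}{\eta^3}=\frac CK .
\]
By (\ref{ratio}) and (\ref{inverse}), the same bound holds with $p(x)$ in place
of the first fraction, for almost every $x\in B$. Taking the truncation to
$[1/K,K]$ into account, we get $|q^*-p|\le C/K+p1_{\{p>K\}}$ almost everywhere
outside $Z'$. Consequently
\[
\int|q^*-p|\,d\lambda\le C/K+P\{p>K\}+K\lambda(Z')+P(Z').
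\]
As $\lambda\{p>K\}\le1/K$ and $r\ge4$, the last claim follows from (\ref{small}).
\end{proof}

\begin{proof}[Proof of Theorem \protect\ref{rate}]
For both choices of $R=R_k$ we have $r_0\le R\le\log\log k$ for large $k$. Put
$\Lambda=2+2R\log k$.

\textbf{Step 1:} A uniform deviation bound.

Fix $2k$ points $v_i\in I^m$. The pixels of level $R$ containing the points
$\rho(v_i,\theta)$ are determined by the truth values of $2kdk^{10R}$
inequalities of the form $\rho_l(v_i,\theta)<y$. By (O3),
\begin{equation}\label{patterns}
\text{at most }k^{CR}\text{ vectors of such pixels occur as }\theta
\text{ ranges over }\Theta .
\end{equation}
The logarithm of the number of patches of level at most $R$ is at most
$CR^{2d+1}\log k$, which is $o((\log k)^2)$.

For $1\le t\le k$ let $\mathcal Y_t$ consist of two kinds of functions. The first
are the functions $\Lambda^{-1}\log(q/q')$, where each of $q$ and $q'$ arises
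from the constant $1$ by overwriting with at most $t$ patches of level at most
$R$. The second are the indicators of the defect sets of lists of at most $t$
such patches. All these functions are bounded by one and are constant on the
pixels of level $R$. For large $k$, the class
\[
\{v\mapsto y(\rho(v,\theta)):y\in\mathcal Y_t,\ \theta\in\Theta\}
\]
therefore has at most $\exp(t(\log k)^2)$ restrictions to any $2k$ points. Apply
Lemma \ref{deviation} in Appendix B with $x=(\log k)^2$, and take a union bound
over $t$. With probability at least $1-k^{-2}$,
\begin{equation}\label{dev}
(P_k(\theta)-P(\theta))y\le\tfrac12P(\theta)y^2+20t(\log k)^2/k
\qquad\text{for all }\theta\in\Theta,\ t\le k,\ y\in\mathcal Y_t .
\end{equation}
The rest of the proof is deterministic on this event. Fix
$\theta\in\Theta_k(a)$ and omit it from the notation. Take $\omega_i$, $q^*$, $Z$
and $N\le Ck^{\varepsilon/3}$ from Lemma \ref{approx}, applied with $r=r_0$.

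\textbf{Step 2:} Convergence of the greedy iteration.

For a function $f$ with values in $[1/K,K]$ put
$\gamma_f(E)=\int_Ef\,d\lambda-\int_E\log f\,dP_k$. By (\ref{dev}) applied to
$1_Z$, every Borel set $E\subseteq Z$ satisfies
\[
|\gamma_f(E)|\le K\lambda(Z)+P_k(Z)\log K\le CN(\log k)^3/k=:\zeta .
\]
Outside $Z$ the domains $A_{\omega_i}$ form a partition, and $f_{\omega_i}=q^*$
on $A_{\omega_i}\setminus Z$. Hence, for $q=q_{r,t}$,
\[
\sum_{i=1}^N\bigl[\gamma(q)-\gamma(q\triangleleft\omega_i)\bigr]
=\sum_{i=1}^N(\gamma_q-\gamma_{f_{\omega_i}})(A_{\omega_i})
\ge\gamma(q)-\gamma(q^*)-2(N+1)\zeta .
\]
The greedy step gains at least the average of the $N$ terms on the left. Thus the
numbers $z_t=\gamma(q_{r,t})-\gamma(q^*)-2(N+1)\zeta$ satisfy
$z_{t+1}\le(1-1/N)z_t$. Also $z_0\le1+\log K$. For $T=\lceil2N\log k\rceil$ and
large $k$ we have $T\le k$ and $z_T\le1/k$. Comparing $(\hat r,\hat t)$ with
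$(r,T)$ gives
\begin{equation}\label{upper}
\gamma(\hat q)-\gamma(q^*)+\hat t(\log k)^5/k\le CN^2(\log k)^6/k .
\end{equation}

\textbf{Step 3:} From the contrast to the Hellinger distance.

Put $y=\log(\hat q/q^*)$, so that $|y|\le\Lambda-2$, and
$\mathcal K=\int q^*(e^y-1-y)\,d\lambda$. Then
\[
\gamma(\hat q)-\gamma(q^*)=\mathcal K+\int(q^*-p)y\,d\lambda-(P_k-P)y .
\]
The middle term is at most $C\Lambda k^{-3}$ in absolute value. The elementary
inequality $e^y-1-y\ge y^2/(2+|y|)$ gives
$Py^2\le\Lambda\mathcal K+C\Lambda^2k^{-3}$. Apply (\ref{dev}) to $y/\Lambda$,
with $t=\max(\hat t,N)$. We obtain
\[
\gamma(\hat q)-\gamma(q^*)\ge\mathcal K/2-C\Lambda k^{-3}
-20\Lambda(\hat t+N)(\log k)^2/k .
\]
For large $k$ we have $20\Lambda\le(\log k)^3$, so the penalty in (\ref{upper})
absorbs the term containing $\hat t$. Hence $\mathcal K\le CN^2(\log k)^6/k$.
Finally, $e^y-1-y\ge(e^{y/2}-1)^2$, so that
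\[
\|\sqrt{\hat q}-\sqrt p\|_2\le\sqrt{\mathcal K}
+\Bigl(\int|q^*-p|\,d\lambda\Bigr)^{1/2}.
\]
By (\ref{normalize}), $h^2(\hat P_k,P)\le Ck^{-1+2\varepsilon/3}(\log k)^6$. This
is at most $k^{-1+\varepsilon}$ for large $k$.
\end{proof}

\section{Lower Bounds for the Number of Simulations}

Give $C^\infty(\mathbb R)$ the Whitney topology. It is a Baire space, and $\Xi$
is an open subset. Functions supported in $[0,1]$ tend to zero in this topology
if all their derivatives tend to zero uniformly. Le Gal (2010) proved that the
functions $\xi$ whose restriction to $[0,1]$ is definable in some o-minimal
structure contain a residual set. For such $\xi\in\Xi$, both versions of
$\rho_\xi$ satisfy Assumption T, because $\exp$ can be adjoined to the structure.

\medskip
\begin{proof}[Proof of Theorem \protect\ref{lower}]
\textbf{Step 1:} Reduction to a testing problem.

In Part a fix an integer $M\ge1$ and put $t=t_n=2M/n$. In Part b put
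$t=t_n=2e^{-\sqrt n}$. The variable $w(V)$ has a density, and translation is
continuous in $\mathcal L^1$. So $\mathcal R_n(\xi,t_n/2)$ is continuous in
$\xi$, and for each $n_0$ the set
\[
\{\xi\in\Xi:\mathcal R_n(\xi,t_n/2)\le1/4\text{ for all }n\ge n_0\}
\]
is closed in $\Xi$. It suffices to show that it has empty interior. The union of
these sets over $n_0$ and $M$ is then meager, and hence misses some $\xi\in\Xi$
in Le Gal's residual set.

Fix $\xi_0\in\Xi$. Let $\beta:\mathbb R\to[0,1]$ be smooth, supported in $(0,1)$
and equal to one on $[\eta,1-\eta]$, with $l$-th derivative of order $\eta^{-l}$
for each $l$. Consider the random function
\[
\xi(u)=\xi_0(u)+\sum_{j=0}^{N-1}\zeta_j\beta(Nu-j),
\]
where the $\zeta_j$ are independent and uniform on $[0,H]$. We call
$(j/N,(j+1)/N)$ the $j$-th \textit{bin}, and the part of it on which
$Nu-j\in[\eta,1-\eta]$ its \textit{plateau}. Let $\bar P_\theta$ be the joint law
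of data and simulations, averaged over $\xi$. We shall choose $\eta$, $N$ and $H$
so that, along a subsequence of $n$,
\begin{equation}\label{goal}
H(N/\eta)^l\to0\ \text{ for every }l,\qquad
\sup_{0\le\theta\le1-t}\|\bar P_\theta-\bar P_{\theta+t}\|\le1/2 .
\end{equation}
By the first property, all realizations of $\xi$ eventually lie in any given
neighborhood of $\xi_0$. By the second,
\[
\bar P_\theta(|T_n-\theta|\ge t/2)+\bar P_{\theta+t}(|T_n-\theta-t|\ge t/2)\ge3/4 .
\]
Integrating over $\theta$ gives $E\mathcal R_n(\xi,t/2)\ge3(1-t)/8$. For large
$n$ in the subsequence, some realization therefore has
$\mathcal R_n(\xi,t/2)>1/4$, as required.

It remains to prove (\ref{goal}). The map $\theta\mapsto\rho_\xi(V_i,\theta)$ is
determined by its value at $0$. Take logarithms, subtract $\xi_0$ from all
observations, and subtract $\theta$ from the data. The available information then
consists of $n+k$ pairs $(U_i,Y_i)$ with
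\[
Y_i=\zeta_{j(i)}\beta_i+W_i+\tau_i .
\]
Here the $U_i$ are independent and uniform, $j(i)$ is the bin of $U_i$, and
$\beta_i=\beta(NU_i-j(i))$. The $W_i$ are independent copies of $w(V)$. Under
$\bar P_\theta$ all $\tau_i$ vanish. Under $\bar P_{\theta+t}$ we have $\tau_i=t$
for the $n$ data points and $\tau_i=0$ for the simulated points.

\textbf{Step 2:} Proof of (\ref{goal}) in Part a.

Pass to a subsequence along which $k\le n^{1+o(1)}$. Take
\[
\eta=\frac1{32M},\qquad N=\lceil(1+k/n)\log n\rceil,\qquad H=n^{-1/2}.
\]
Then $N=n^{o(1)}$, which gives the first half of (\ref{goal}). Let $Q$ be the law
under which $\tau_i=t$ for the data points on a plateau and $\tau_i=0$ otherwise.
The $W_i$ are standard exponential, and a shift by $t$ changes their law by at
most $2t$ in norm. Hence
\[
\|Q-\bar P_{\theta+t}\|\le n\cdot2\eta\cdot2t=1/4 .
\]
It remains to show that $\|Q-\bar P_\theta\|\to0$.

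Condition on the $U_i$, which have the same law under both measures. The bins are
then independent. Suppose bin $j$ contains $l_j$ points, of which $n_j$ are data
points on the plateau. Let $F_j$ be the event that $W_i\le t$ for one of these
$n_j$ points. All probabilities below refer to $\bar P_\theta$, extended to
include the $\zeta_j$ and $W_i$. By the lack of memory of the exponential law,
$Q$ is obtained in bin $j$ by conditioning on the complement of $F_j$. The
likelihood ratio of the observations in this bin is therefore
$e^{n_jt}(1-\pi_j)$, where $\pi_j$ is the conditional probability of $F_j$ given
these observations. The chi-square divergence in the bin satisfies
\[
\chi_j^2=e^{2n_jt}\,\mathrm{Var}(\pi_j)\le e^{4M}E\pi_j^2
=e^{4M}E(\pi_j1_{F_j}).
\]

Given the observations, $\zeta_j$ has density proportional to
$\exp(z\sum_i\beta_i)$ for $z\in[0,\hat\zeta_j]$, where
\[
\hat\zeta_j=\min\bigl(H,\min_iY_i/\beta_i\bigr)\ge\zeta_j .
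\]
The sum and the inner minimum run over the points of the bin with $\beta_i>0$.
This density is at most $l_j+1/\hat\zeta_j$, because $c/(1-e^{-cz})\le c+1/z$ for
$c,z>0$. On $F_j$ we have $\zeta_j\ge\hat\zeta_j-t$. Thus
\[
\pi_j\le\min(1,tl_j+t/\hat\zeta_j)\le tl_j+\sqrt{t/\zeta_j}.
\]
The event $F_j$ is independent of $\zeta_j$ and has probability at most $n_jt$.
Consequently
\[
\sum_j\chi_j^2\le e^{4M}\Bigl(t^2\sum_jn_jl_j+4M\sqrt{t/H}\Bigr).
\]
Now $t/H\to0$. The mean of $t^2\sum_jn_jl_j$ over the $U_i$ is at most
\[
t^2n\bigl(1+(n+k)/N\bigr)\le4M^2(1/n+1/\log n),
\]
which also tends to zero. The conditional total variation distance is at most $2$
and at most $(\exp(\sum_j\chi_j^2)-1)^{1/2}$. Hence $\|Q-\bar P_\theta\|\to0$.
None of the bounds depends on $\theta$.

\textbf{Step 3:} Proof of (\ref{goal}) in Part b.

Take $\eta=n^{-2}$, $N=(n+k)^3$ and $H=\exp(-n^{1/4})$. The first half of
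(\ref{goal}) holds because $k$ is polynomially bounded. With probability tending
to one, every data point lies on a plateau and is the only point in its bin. On
this event, adding $t$ to the data has the same effect as shifting $n$ of the
$\zeta_j$ by $t$. This changes the law by at most $2nt/H$, which tends to zero.
\end{proof}

\appendix

\section{Appendix: Parametrizations with Disjoint Charts}

We use the cellular Yomdin-Gromov lemma of Binyamini and Novikov (2021). Its
version for families follows by model-theoretic compactness, as in Pila and
Wilkie (2006); see also Section 3 of Binyamini, Jones, Schmidt and Thomas (2023)
for the formulation. After the charts with lower-dimensional domains are
discarded, it reads as follows.

\begin{proposition}\label{BN}
Let $F_\theta:I^\ell\to\mathbb R^{\ell'}$ be a uniformly bounded definable family
of maps, and let $s\ge1$. For each $\theta$ there are at most $C$ charts
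$\psi_1,\psi_2,\ldots$, depending definably on $\theta$, whose images cover
$I^\ell$ up to a null set. The maps $\psi_\alpha$ and
$F_\theta\circ\psi_\alpha$ are of class $C^s$, with $C^s$-norms at most $C$.
\end{proposition}

These charts may overlap, and their initial components need not match. Both would
obstruct the integration in Proposition \ref{structure}.

\medskip
\begin{proof}[Proof of Lemma \protect\ref{tiling}]
We use induction on $\ell$. The case $\ell=0$, in which $I^0$ is a point, is
trivial. Take the charts of Proposition \ref{BN} and write
\[
\psi_\alpha(u,z)=(\psi_\alpha'(u),\psi_\alpha''(u,z)),\qquad
u\in I^{\ell-1},\ z\in I,
\]
where the primes label the two blocks of components. The fiber of the image of
$\psi_\alpha$ over $y\in I^{\ell-1}$ is empty or an open interval. For $y$
outside a definable null set, these intervals cover all but finitely many points
of $I$. Their endpoints then cut $I$ into a bounded number $\nu(y)\ge1$ of open
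intervals.

Let $\alpha_i(y)$ be the smallest index whose fiber contains the $i$-th of these
intervals, and put $u_i(y)=(\psi'_{\alpha_i(y)})^{-1}(y)$. The $i$-th interval is
the image under $\psi''_{\alpha_i(y)}(u_i(y),\cdot)$ of an interval
$(z_i^-(y),z_i^+(y))\subseteq I$. Collect the functions
$\nu,\alpha_i,u_i,z_i^-,z_i^+$ into one map on $I^{\ell-1}$, setting them to zero
where they are undefined. This is a uniformly bounded definable family, so the
induction hypothesis provides a tiling of $I^{\ell-1}$ for it.

Let $\chi$ be a chart of that tiling. The functions $\nu\circ\chi$ and
$\alpha_i\circ\chi$ are continuous and integer-valued, hence constant. Moreover
$\nu\circ\chi\ge1$, because the image of $\chi$ is not a null set. For
$i\le\nu\circ\chi$ define
\[
\phi_{\chi,i}(u,z)=\psi_{\alpha_i\circ\chi}
\bigl(u_i(\chi(u)),\ (1-z)z_i^-(\chi(u))+z\,z_i^+(\chi(u))\bigr).
\]
The first $\ell-1$ components of this map are $\chi(u)$. The last one is strictly
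increasing in $z$ and runs through the $i$-th interval over $\chi(u)$. So the
maps $\phi_{\chi,i}$ form a tiling of $I^\ell$, and their number is bounded. The
argument of $\psi_{\alpha_i\circ\chi}$ in the display is bounded in $C^s$. The
chain rule now bounds $\phi_{\chi,i}$ and $F_\theta\circ\phi_{\chi,i}$ in $C^s$.
\end{proof}

\section{Appendix: A Deviation Bound for Empirical Processes}

The following bound uses symmetrization with an offset, as in Liang, Rakhlin and
Sridharan (2015). We apply it to finite unions of jointly Borel families indexed
by the Borel set $\Theta$, so all suprema are universally measurable.

\begin{lemma}\label{deviation}
Let $\mu_k$ be the empirical measure of independent variables $V_1,\ldots,V_k$
with law $\mu$. Let $\mathcal F$ be a class of functions of the kind just
described, with values in $[-1,1]$ and at most $M$ distinct restrictions to any
$2k$ points. For $x>0$, with probability at least $1-2e^{-x}$,
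\[
(\mu_k-\mu)f\le\tfrac12\mu f^2+10(\log M+x)/k\qquad\text{for all }f\in\mathcal F .
\]
\end{lemma}

\begin{proof}
Let $V_i'$ be an independent copy of the sample, let $\epsilon_i$ be independent
random signs, and let $\tau>0$. Jensen's inequality and symmetry give
\begin{align*}
&E\exp\sup_f\bigl\{\tau k(\mu_k-\mu)f-\tau^2k(\mu_k+\mu)f^2\bigr\}\\
&\qquad\le E\sup_f\exp\sum_{i=1}^k\bigl\{\tau\epsilon_i(f(V_i)-f(V_i'))
-\tau^2(f(V_i)^2+f(V_i')^2)\bigr\}\le M .
\end{align*}
For the last step, condition on both samples, replace the supremum by a sum over
the restrictions, and use $\cosh(\tau(y-y'))\le\exp(\tau^2(y^2+{y'}^2))$. Put
$z=(\log M+x)/k$. By Markov's inequality, with probability at least $1-e^{-x}$,
\[
(\mu_k-\mu)f\le\tau(\mu_k+\mu)f^2+z/\tau\qquad\text{for all }f\in\mathcal F .
\]
Applied to the class of squares with $\tau=1/3$, this gives
$\mu_kf^2\le2\mu f^2+9z/2$. Inserting this into the bound for $\mathcal F$ with
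$\tau=1/6$ proves the lemma.
\end{proof}

\section*{References}

\begingroup
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Binyamini, G., G.~O. Jones, H. Schmidt \& M.~E.~M. Thomas (2023): An effective
Pila-Wilkie theorem for sets definable using Pfaffian functions, with some
diophantine applications. arXiv:2301.09883.

Binyamini, G. \& D. Novikov (2021): The Yomdin-Gromov algebraic lemma revisited.
\textit{Arnold Mathematical Journal} 7, 419-430. arXiv:2009.02082.

Chernozhukov, V. \& H. Hong (2004): Likelihood estimation and inference in a
class of nonregular econometric models. \textit{Econometrica} 72, 1445-1480.

Diggle, P.~J. \& R.~J. Gratton (1984): Monte Carlo methods of inference for
implicit statistical models. \textit{Journal of the Royal Statistical Society B}
46, 193-227.

Fermanian, J.~D. \& B. Salani\'e (2004): A nonparametric simulated maximum
likelihood estimation method. \textit{Econometric Theory} 20, 701-734.

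Frazier, D.~T., R. Kelly, C. Drovandi \& D.~J. Warne (2024): The statistical
accuracy of neural posterior and likelihood estimation. arXiv:2411.12068.

Gach, F. \& B.~M. P\"otscher (2011): Nonparametric maximum likelihood density
estimation and simulation-based minimum distance estimators.
\textit{Mathematical Methods of Statistics} 20, 288-326.

Ghosal, S. \& A.~W. van der Vaart (2017): \textit{Fundamentals of Nonparametric
Bayesian Inference.} Cambridge University Press.

Gromov, M. (1987): Entropy, homology and semialgebraic geometry.
\textit{Ast\'erisque} 145-146, 225-240.

Hirano, K. \& J.~R. Porter (2003): Asymptotic efficiency in parametric structural
models with parameter-dependent support. \textit{Econometrica} 71, 1307-1338.

Ibragimov, I.~A. \& R.~Z. Has'minskii (1981): \textit{Statistical Estimation:
Asymptotic Theory.} Springer-Verlag.

Jiang, H., Y. Wang \& Y. Yang (2026): Likelihood-free inference via structured
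score matching. arXiv:2603.29054.

Kaji, T., E. Manresa \& G. Pouliot (2023): An adversarial approach to structural
estimation. \textit{Econometrica} 91, 2041-2063.

Korostelev, A.~P. \& A.~B. Tsybakov (1993): \textit{Minimax Theory of Image
Reconstruction.} Springer-Verlag.

Kristensen, D. \& Y. Shin (2012): Estimation of dynamic models with
nonparametric simulated maximum likelihood. \textit{Journal of Econometrics} 167,
76-94.

Le Gal, O. (2010): A generic condition implying o-minimality for restricted
$C^\infty$-functions. \textit{Annales de la Facult\'e des Sciences de Toulouse}
19, 479-492.

Li, R. \& R. Tang (2026): Neural estimation of summary statistics for
simulation-based inference with non-asymptotic guarantees. arXiv:2610.13031.

Liang, T., A. Rakhlin \& K. Sridharan (2015): Learning with square loss:
Localization through offset Rademacher complexity. \textit{Proceedings of the
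28th Conference on Learning Theory}, 1260-1285.

Nickl, R. \& B.~M. P\"otscher (2010): Efficient simulation-based minimum distance
estimation and indirect inference. \textit{Mathematical Methods of Statistics}
19, 327-364. arXiv:0908.0433.

Pila, J. \& A.~J. Wilkie (2006): The rational points of a definable set.
\textit{Duke Mathematical Journal} 133, 591-616.

Schreuder, N., V.-E. Brunel \& A. Dalalyan (2021): Statistical guarantees for
generative models without domination. \textit{Proceedings of the 32nd
International Conference on Algorithmic Learning Theory.} arXiv:2010.09237.

Speissegger, P. (1999): The Pfaffian closure of an o-minimal structure.
\textit{Journal f\"ur die reine und angewandte Mathematik} 508, 189-211.

van den Dries, L. (1998): \textit{Tame Topology and O-minimal Structures.}
Cambridge University Press.

van den Dries, L. \& C. Miller (1996): Geometric categories and o-minimal
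structures. \textit{Duke Mathematical Journal} 84, 497-540.

van der Vaart, A.~W. (1998): \textit{Asymptotic Statistics.} Cambridge University
Press.

Yomdin, Y. (1987): Volume growth and entropy. \textit{Israel Journal of
Mathematics} 57, 285-300.

\bigskip
\textit{Further sources of ideas.} Successive overwriting is the decision-list
representation of R.~L. Rivest (1987), Learning decision lists, \textit{Machine
Learning} 2, 229-246. The penalized selection follows A.~R. Barron \& T.~M. Cover
(1991), Minimum complexity density estimation, \textit{IEEE Transactions on
Information Theory} 37, 1034-1054. Proposition \ref{verify} uses standard
arguments; for sharper results on a single analytic map see I. Glazer, Y.~I.
Hendel \& S. Sodin (2022), Integrability of pushforward measures by analytic
maps, preprint.
\endgroup

\end{document}
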